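# Frequentist FDR Control for Bayesian Latent Knockoffs with an Estimated Covariate Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who select variables from a posterior distribution often want an error guarantee that survives a wrong prior. The latent knockoff filter of Focardi-Olmi, Gottard, Guindani and Vannucci controls the Bayesian false discovery rate (FDR), but its frequentist bound carries an inflation factor that is exponential in $p\log p$. In this paper, we remove that factor by adding a validation step. The resulting filter controls both the Bayesian and the frequentist FDR at the nominal level in finite samples. The frequentist guarantee holds for every response distribution, with the precision matrix estimated from the same sample. We then determine when the guarantee is free. Suppose the prior describes $k$ effects of size $b$, and the precision matrix is estimated with operator-norm error $\varepsilon$. If $b\gg\{n\log(1+k)\}^{-1/2}+\varepsilon k^{-1/2}$, validation uses $o(n)$ observations and discards $o(k)$ discoveries. Lower bounds covering all procedures show that neither term can be reduced. For a fixed slab variance, consistency at any rate therefore suffices. This allows $p\gg n$ and unknown graphs of degree $o(\sqrt{n/\log p})$, while the conclusion fails at degree $\sqrt n$.

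## 1 Introduction

Variable selection is most useful when it comes with a bound on the proportion of spurious findings. The model-X knockoff filter (Candès et al., 2018), which builds on Barber and Candès (2015), bounds the FDR without any assumption on the response, provided the law of the covariates is known. Bayesian rules instead bound the posterior expectation of the false discovery proportion, called the Bayesian FDR or BFDR (Newton et al., 2004; Gu and Yin, 2021). They use all the available information, but their guarantee depends on the prior.

Focardi-Olmi et al. (2024), henceforth FGGV, combine latent knockoffs with a Gaussian graphical model for the covariates. Their Proposition 1 gives BFDR control at level $q$. For an estimated graph with $l$ edges, their Proposition 4 states that
$$
\mathrm{FDR}\le qe^{\eta_n}+o(1),\qquad \eta_n=\big(2M^2n\varepsilon_n^2+4M\varepsilon_n\sqrt{n\log p}\big)(1+o(1)),\tag{1}
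$$
where $M$ is a large constant and $\varepsilon_n^2=(p+l)\log p/n\to0$. This requires $p\ll n$. Moreover, $\eta_n$ is at least of order $p\log p$, so the bound exceeds one as $p$ grows.

Other work on unknown covariate laws follows three routes. Barber et al. (2020) cover every knockoff statistic, but their Gaussian bound approaches $q$ only for an independent estimate with columnwise error $o((n\log p)^{-1/2})$. Huang and Janson (2020) obtain exact control when $n>2p$ or when a sparse graph is known in advance. Fan et al. (2020, 2025a, 2025b) allow estimation from the same data and obtain asymptotic control, under a regularity condition on the FDR or for particular statistics.

On the Bayesian side, Castillo and Roquain (2020) prove frequentist guarantees in the sparse sequence model, and the preprint arXiv:2612.34870 studies joint posterior and frequentist validity through betting. Papazoglou and Yin (2026) obtain asymptotic control in linear regression. Closest to our aim, Spector and Fithian (2022) construct valid knockoff statistics that are asymptotically optimal under a given prior. They need exact knockoffs and a local dependence condition, and their benchmark is the best knockoff statistic rather than the posterior rule itself.

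In this work, we replace the right side of (1) by $q$, in finite samples and for every response law. We compute the FGGV selection on all but a few observations, and use a small batch of the others to estimate how many selected variables are null. We give a condition under which this step costs asymptotically nothing, with no restriction on dependence in the prior, and we show that the condition is sharp. To our knowledge, no earlier procedure combines finite-sample validity under an unknown high-dimensional graph with the power of the posterior rule.

Several ideas are borrowed. Validation on held-out data follows Wasserman and Roeder (2009). Counting nulls by Fourier inversion is due to Jin (2008). Our kernel is the one that Carpentier and Verzelen (2021) use in regression with independent covariates and known noise level, and Brennan et al. (2020) observe that effects can be counted from samples too small to detect them. Our random choice of batch resembles the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The lower bounds use Fourier matching, as in Cai and Jin (2010), and confounding through an unknown covariance, as in Cai and Guo (2017).

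Section 2 reviews the latent knockoff filter, introduces the validation step and states the results. Section 3 discusses limitations. The remaining proofs are in the Supplementary Material at the end.

## 2 Methods

We observe $n$ independent copies of $(X,Y)\sim P$, with $X\in\mathbb R^p$. Variable $j$ is null if $X_j$ and $Y$ are independent given $X_{-j}$. Let $V(S)$ be the number of nulls in a set $S$. The FDR and the BFDR are the expectations of $V(S)/(|S|\vee1)$ under $P$ and under the posterior, respectively. The level $q\in(0,1)$ is fixed, and $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.1 A review of the latent knockoff filter

FGGV take $X\sim N(0,\Sigma)$, with $\Omega=\Sigma^{-1}$, and a latent Gaussian knockoff $\widetilde X$ with $\mathrm{Cov}(X,\widetilde X)=\Sigma-\mathrm{diag}(s)$. Their response model is
$$Y=X^T\beta+\widetilde X^T\widetilde\beta+N(0,\sigma^2),$$
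so the regression of $Y$ on $X$ has coefficient $\alpha=\beta+(I-\Omega\,\mathrm{diag}(s))\widetilde\beta$. At most one of $\beta_j,\widetilde\beta_j$ is active. Given $\Omega$, $\sigma^2$ and the activity pattern, the active coefficients are independent $N(0,h\sigma^2)$.

Put $\zeta_j=\mathrm{sign}(|\beta_j|-|\widetilde\beta_j|)$. Given data $D$, the filter sorts the scores
$$u_j=1-\mathbb E_\Pi[\zeta_j\mid D]$$
in increasing order. It returns the longest initial segment $\widehat S_q(D)$ whose average score is at most $q$. No larger set meets this constraint.

We allow any prior $\Pi$ on pairs $(P,\zeta)$ with $\zeta\in\{-1,0,1\}^p$. When $\zeta_j$ is the indicator that $j$ is non-null, $\widehat S_q$ is the rule of Newton et al. (2004).

Some modification of $\widehat S_q$ is unavoidable. Section S.1 gives an example with $\Omega=I$ known and $p\ll n$ in which its frequentist FDR tends to one.

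### 2.2 Constructing the validated filter

#### 2.2.1 Knockoff contrasts

Call a square-integrable map $\mu:\mathbb R^p\to\mathbb R^p$ a *contrast* if $\mathbb E[\mu_j(X)\mid X_{-j}]=0$ for every $j$. For Gaussian covariates we use $\mu(x)=\Omega x$, which is $\mathbb E[X-\widetilde X\mid X=x]$ up to the scaling $\mathrm{diag}(s)$. Fix a function $g$ with $|g|\le1$ and define
$$\theta=\mathbb E[g(Y)\mu(X)].$$
If $j$ is null, then $\mathbb E[g(Y)\mid X]$ depends only on $X_{-j}$, so $\theta_j=0$. For Gaussian linear priors we take $g=\mathrm{sign}$, which gives
$$\theta=\sqrt{2/\pi}\;\alpha/\mathrm{sd}(Y).\tag{2}$$

**Assumption A.** Each covariate law in a class $\mathcal C$ comes with a contrast $\mu$. An estimate $\widehat\mu$ is computed from the first $\lfloor n/2\rfloor$ observations. For known $\Lambda,\varepsilon,\delta$ and every law in $\mathcal C$, with probability at least $1-\delta$,
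$$
\big\|\mathbb E\,\widehat\mu\widehat\mu^T\big\|\le\Lambda,\qquad \big\|\mathbb E(\widehat\mu-\mu)(\widehat\mu-\mu)^T\big\|\le\varepsilon^2,\tag{3}
$$
where the expectations are over a new $X$.

Let $\mathcal U(\kappa,d)$ be the class of centered Gaussian laws whose precision matrix has spectrum in $[1/\kappa,\kappa]$ and whose graph has degree at most $d$, where $d\ge1$. If $\|\widehat\Omega-\Omega\|\le e$, then $\widehat\mu(x)=\widehat\Omega x$ satisfies (3) with $\Lambda=\kappa(1+e)^2$ and $\varepsilon=\sqrt\kappa\,e$.

Assumption A also covers non-Gaussian covariates with exact knockoffs. Pairwise exchangeability makes $\mathbb E[X-\widetilde X\mid X]$ a contrast and makes $\mathbb E(X-\widetilde X)(X-\widetilde X)^T$ diagonal. Thus (3) holds with $\Lambda=4\max_j\mathrm{Var}(X_j)$ and $\varepsilon=\delta=0$.

#### 2.2.2 Counting the null variables

Let
$$\Psi(x)=\int_{-1}^1(1-|t|)e^{\mathrm itx}\,dt=\frac{2(1-\cos x)}{x^2}.$$
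Then $\Psi(0)=1$, $0\le\Psi(x)\le\min(1,4/x^2)$ and $1-\Psi(x)\le|x|$. For a resolution $\rho>0$, it follows that
$$V^*(S):=\sum_{j\in S}\Psi(\theta_j/\rho)\ge V(S).$$
Given $m$ new observations, put $\xi_i=g(Y_i)\widehat\mu(X_i)$ and compute
$$
\sum_{j\in S}\int_{-1}^1(1-|t|)\prod_{i=1}^m\Big(1+\frac{\mathrm it\,\xi_{ij}}{m\rho}\Big)dt.
$$
This number is real by conjugate symmetry. Let $\widehat V(S)$ be its projection onto $[0,|S|]$. The product form requires neither normality of the $\xi_{ij}$ nor knowledge of their variances.

**Lemma 1.** *Fix $S$ and a map $\widehat\mu$ satisfying (3). Put*
$$\lambda=\frac{\Lambda}{m\rho^2},\qquad c=2\sqrt{e^{2\lambda}-1}+\frac\varepsilon\rho.$$
*For every law of $Y$ given $X$, we have $\mathbb E|\widehat V(S)-V^*(S)|\le c\sqrt{|S|}$.*

*Proof.* Assume $S\ne\emptyset$. Let $\vartheta$ and $\Gamma$ be the mean and covariance of $\xi_i$. Since $|g|\le1$, (3) gives $\|\Gamma\|\le\Lambda$, $\|\vartheta\|^2\le\Lambda$ and $\|\vartheta-\theta\|\le\varepsilon$.

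Fix $|t|\le1$. Put $\tau=t/(m\rho)$, $a_j=1+\mathrm i\tau\vartheta_j$ and $T_j=\prod_i(1+\mathrm i\tau\xi_{ij})$. Independence of the observations gives
$$\mathbb ET_j=a_j^m,\qquad \mathbb E\,T_j\overline{T_{j'}}=(a_j\overline{a_{j'}}+\tau^2\Gamma_{jj'})^m.$$
The entrywise $r$th power of $\Gamma$ is a principal submatrix of $\Gamma^{\otimes r}$, so its norm is at most $\Lambda^r$. Also $\tau^2\Lambda\le\lambda/m$ and $|a_j|^2\le1+\lambda/m$. The binomial expansion yields
$$
\mathbb E\Big|\sum_{j\in S}(T_j-a_j^m)\Big|^2\le\sum_{j\in S}\sum_{r=1}^m\binom mr(\tau^2\Lambda)^r|a_j|^{2(m-r)}\le|S|(e^{2\lambda}-1).
$$
Next, $|1+\mathrm iy-e^{\mathrm iy}|\le y^2/2$ implies $|(1+\mathrm iy)^m-e^{\mathrm imy}|\le e^{my^2/2}-1$. Since $e^x-1$ is superadditive on $[0,\infty)$,
$$\sum_j|a_j^m-e^{\mathrm it\vartheta_j/\rho}|\le e^{m\tau^2\|\vartheta\|^2/2}-1\le e^{\lambda/2}-1\le\sqrt{e^{2\lambda}-1}.$$
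Finally, $\sum_{j\in S}|e^{\mathrm it\vartheta_j/\rho}-e^{\mathrm it\theta_j/\rho}|\le\sqrt{|S|}\,\varepsilon/\rho$.

Add the three errors and integrate against the probability density $1-|t|$. Projection cannot increase the error, because $V^*(S)\in[0,|S|]$. ∎

#### 2.2.3 The selection algorithm

Choose $\rho>0$, a working level $0<q_0<q-\delta$, and positive integers $m,L$ with $Lm\le n/2$. For $t=0,\dots,L$, let $D_t$ consist of the first $n-(L-t)m$ observations.

1. Draw $J$ uniformly from $\{0,\dots,L-1\}$. Compute $S=\widehat S_{q_0}(D_J)$ and $R=|S|$.
2. Compute $\widehat V(S)$ from the $m$ observations in $D_{J+1}\setminus D_J$.
3. Report $S^*=S$ if
$$\widehat V(S)+c\sqrt R\le(q-\delta)R\quad\text{and}\quad \mathbb E_\Pi[V(S)\mid D_L,J]\le qR.\tag{4}$$
Otherwise report $S^*=\emptyset$.

### 2.3 Controlling the false discovery rate

Our first result gives both error guarantees and bounds their cost, all in finite samples.

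**Proposition 1.** *Under Assumption A, the following hold for every prior and every choice of tuning parameters.*

*(a) The FDR of $S^*$ is at most $q$, for every covariate law in $\mathcal C$ and every law of $Y$ given $X$.*

*(b) The BFDR of $S^*$ is at most $q$.*

*(c) Suppose the covariate law lies in $\mathcal C$ with prior probability one. Put $\gamma=q-\delta-q_0$ and*
$$\mathcal E=\mathbb E_\Pi\sum_j\min(1,\theta_j^2/\rho^2),\qquad w=\mathbb E_\Pi\sum_{j:\zeta_j=1}\Psi(\theta_j/\rho).$$
*Then*
$$\gamma\,\mathbb E_\Pi|S\setminus S^*|\le\big(3c+\sqrt{\mathcal E/L}\big)\sqrt{\mathbb E_\Pi R}+w+2p\delta.\tag{5}$$

*Proof.* For (a), condition on $J$ and $D_J$, and suppose (3) holds. If $R=0$ or $c>(q-\delta)\sqrt R$, then $S^*$ is empty. Otherwise, whether or not $S$ is reported,
$$\frac{V(S^*)}{|S^*|\vee1}\le q-\delta-\frac c{\sqrt R}+\frac{|\widehat V(S)-V^*(S)|}R.$$
By Lemma 1, the right side has conditional mean at most $q-\delta$. Failure of (3) adds at most $\delta$. Part (b) is the second condition in (4).

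For (c), fix $J=t$, take all expectations under $\Pi$, and omit the argument $S$. Define
$$Z=\mathbb E[\,|\widehat V-V^*|\mid D_L],\qquad A_r=\mathbb E[V^*\mid D_r]\quad(r=t,t+1).$$
For each $j$,
$$\Psi(\theta_j/\rho)\le1-\zeta_j+1\{\zeta_j=1\}\Psi(\theta_j/\rho).$$
The definition of $S$ therefore gives $A_t\le q_0R+w_t$, where $w_t\ge0$ is the posterior mean, given $D_t$, of the sum defining $w$.

If either condition in (4) fails, then $(q-\delta)R\le\widehat V+c\sqrt R+Z$. Hence
$$\gamma|S\setminus S^*|\le c\sqrt R+Z+|\widehat V-A_{t+1}|+|A_{t+1}-A_t|+w_t.\tag{6}$$
The estimate $\widehat V$ is a function of $D_{t+1}$. By Jensen's inequality and Lemma 1, the second and third terms each have mean at most
$$\mathbb E|\widehat V-V^*|\le c\,\mathbb E\sqrt R+p\delta.$$

For the fourth term, put $f_j=1-\Psi(\theta_j/\rho)$ and $M_r=\mathbb E[f\mid D_r]$. Then $|A_{t+1}-A_t|\le\sqrt R\,\|M_{t+1}-M_t\|$. Martingale increments are orthogonal, so
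$$\sum_{t<L}\mathbb E\|M_{t+1}-M_t\|^2\le\mathbb E\|f\|^2\le\mathcal E.$$
Averaging (6) over $t$ and applying Cauchy–Schwarz proves (5). ∎

Part (a) uses only that $S$ is chosen without the validation batch. It therefore remains true when the scores come from a Markov chain that has not converged.

We now let $n\to\infty$, allowing $p$, $\mathcal C$ and $\Pi$ to vary with $n$. For $k\ge1$ and $b>0$, say that the priors are of *type $(k,b)$* if
$$\mathbb E_\Pi\Big[\|\zeta\|^2+\sum_j\min(1,\theta_j^2/b^2)\Big]=O(k),\tag{7}$$
and, for every sequence $a\to0$,
$$\mathbb E_\Pi\#\{j:\zeta_j=1,\ |\theta_j|\le ab\}=o(k).\tag{8}$$
Informally, there are $O(k)$ effects and few of them are much smaller than $b$. Individual effects may be arbitrarily small and arbitrarily dependent.

**Proposition 2.** *Suppose Assumption A holds with $\Lambda=O(1)$ and $p\delta\to0$. Let the priors be supported on $\mathcal C$ and of type $(k,b)$, with*
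$$\frac1{\sqrt{n\log(1+k)}}+\frac\varepsilon{\sqrt k}=o(b).\tag{9}$$
*Then the tuning parameters can be chosen so that*
$$Lm=o(n),\qquad q_0\to q,\qquad \mathbb E_\Pi|S\setminus S^*|=o(k).$$

*Proof.* See Section S.2. ∎

Condition (9) allows $b\asymp n^{-1/2}$. In that regime, the validation batch has asymptotically no power against any single effect. The next result specializes (9) to the latent knockoff prior.

**Proposition 3.** *Take the prior of Section 2.1, with any distribution of the activity pattern and any prior on $\Omega$ supported in $\mathcal U(\kappa,d)$, for fixed $\kappa$. Let $K$ be the number of active pairs, and suppose $k=(\mathbb E K^2)^{1/2}\ge1$. This prior is of type $(k,(k+1/h)^{-1/2})$.*

*In particular, let $h$ be fixed and $k=o(n\log n)$. Suppose that*
$$p=o(n)\qquad\text{or}\qquad d^2\log(np)=o(n).$$
*Then the conclusions of Propositions 1 and 2 hold with $\mathcal C=\mathcal U(\kappa,d)$.*

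*Proof.* See Section S.3. ∎

The first alternative needs no sparsity and contains the regime of (1). The second permits $p\gg n$. Neither requires a minimum edge strength or recovery of the graph.

We next compare $S^*$ with rules that use every observation. A general posterior can change abruptly at a particular sample size, so we average over sample sizes. Let $\mathrm{TP}(T)=|T|-V(T)$.

**Proposition 4.** *In the setting of Proposition 2, keep the tuning parameters and $\widehat\mu$, and let $S_N^*$ be the output from $N$ observations. Write $\mathrm{av}$ for the average over $N=n+1,\dots,2n$, and fix $q_1<q$.*

*(a) If $T_N$ is the unvalidated selection $\widehat S_{q_1}$ from all $N$ observations, then*
$$\mathrm{av}\,\mathbb E_\Pi(|T_N|-|S_N^*|)_+=o(k).$$

*(b) Suppose $\zeta$ indicates the non-null variables. For any rules $T_N$ based on $N$ observations with $\mathrm{av}\,\mathbb E_\Pi(V(T_N)-q_1|T_N|)_+=o(k)$,*
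$$\mathrm{av}\,\big(\mathbb E_\Pi\mathrm{TP}(T_N)-\mathbb E_\Pi\mathrm{TP}(S_N^*)\big)_+=o(k).$$

*Proof.* See Section S.4. ∎

The competitors in (b) may know the prior, and they need not be valid outside it.

### 2.4 Sharpness of the threshold

Both terms in (9) reflect limits that apply to every procedure, whether or not it holds out data.

**Proposition 5.** *Consider any of the following cases.*

*(i) $\Omega=I$ is known, $p=k\le n$, $k\to\infty$ and $nb^2\log k\to0$.*

*(ii) $\mathcal C=\{\Omega:\|\Omega-I\|\le e\}$ with $e\le1/2$, and $k\le n$, $p\ge n^4$, $b\le e/\sqrt k$.*

*(iii) $\mathcal C=\mathcal U(2,\sqrt n)$, $k=n$, $p\ge n^4$ and $b=n^{-1/2}$.*

*There are priors of type $(k,b)$ on Gaussian linear models in the class such that $\zeta$ indicates the non-null variables and $\widehat S_q$ always contains all $k$ of them. Yet every procedure $T$ with FDR at most $q$ over the Gaussian linear models in the class satisfies*
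$$\mathbb E_\Pi\mathrm{TP}(T)\le(q+o(1))k.$$

*Proof.* See Section S.5. ∎

Power $q$ is trivial, since it is attained by ignoring the data and selecting everything with probability $q$.

In case (ii), Assumption A holds with $\widehat\Omega=I$, $\delta=0$ and $\varepsilon=\sqrt2e$. Cases (i) and (ii) therefore match the two terms of (9) in order. In case (iii), Proposition 2 would give full power if $\Omega$ were revealed, so the loss is entirely due to the unknown covariate law.

## 3 Concluding remarks

We have shown that a validation step gives the latent knockoff filter frequentist FDR control at the nominal level, in finite samples and for arbitrary responses. Condition (9) describes when this protection is asymptotically free. When the total signal $kb^2$ is of constant order, the covariate model only has to be estimated consistently in operator norm, and a fixed error cannot be tolerated in general.

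The results have limits. The procedure needs known bounds in (3), such as $\kappa$ and $d$. Its power guarantee is an average under the prior, and a badly misspecified prior can lead to an empty selection. When $b\asymp n^{-1/2}$, our loss bound decays only as a power of $1/\log k$, so we make no claim about power at moderate sample sizes. Finally, a factor $\sqrt{\log p}$ separates our upper and lower bounds on the degree, and we do not know whether the averaging in Proposition 4 can be removed.

## Supplementary Material

### S.1 The unvalidated filter can have FDR tending to one

Take $\Omega=I$ and $\sigma^2=1$ known, $s_j=1$ and $h=1/n$. Let the pairs be active independently with fixed probability $\pi_1\in(0,1)$, with either member equally likely. Suppose that in truth $Y\sim N(0,1)$ is independent of $X$.

Fix $p$. Then $z=n^{-1/2}\sum_iX_iY_i$ converges in law to $N(0,I)$. At $(\beta,\widetilde\beta)=(a,\widetilde a)/\sqrt n$, the log likelihood ratio against the truth is $a^Tz-\|a\|^2/2+o_P(1)$. The ratio is bounded by its maximum over all Gaussian linear models, which is $O_P(1)$ by Wilks' theorem. Integrating against the prior gives
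$$u_j=\Big(1-\frac{\pi_1}2+\frac{\pi_1}{2\sqrt2}e^{z_j^2/4}\Big)^{-1}+o_P(1).$$
The FDR equals $\mathbb P(\min_ju_j\le q)$, which tends to $1-(1-c_0)^p$ for some $c_0>0$ not depending on $p$. Letting $p\to\infty$ sufficiently slowly proves the claim. ∎

### S.2 Proof of Proposition 2

By (9), we can choose $x\to0$ with
$$x^2\ge\frac\varepsilon{b\sqrt k},\qquad x^9\ge\frac1{nb^2\log(1+k)},\qquad x^5\ge\frac1n.$$
Set
$$\rho=xb,\qquad m=\Big\lceil\frac{2\Lambda}{\rho^2\log(1+x^2k)}\Big\rceil,\qquad L=\lceil x^{-4}\rceil.$$
Concavity gives $\log(1+x^2k)\ge x^2\log(1+k)$. Thus $m\le1+2\Lambda x^5n$ and $Lm=O(xn)$.

We now bound the terms in (5).

- We have $e^{2\lambda}-1\le x^2k$ and $\varepsilon/\rho\le x\sqrt k$, so $c\le3x\sqrt k$.
- By (7), $\mathcal E=O(k/x^2)$, so $\mathcal E/L=O(x^2k)$.
- Since $(1-q_0)R\le\sum_{j\in S}\mathbb E[\zeta_j\mid D_J]$, we have $\mathbb ER\le\mathbb E\|\zeta\|^2/(1-q)=O(k)$.
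- If $|\theta_j|>\sqrt x\,b$, then $\Psi(\theta_j/\rho)\le4x$. Hence (7) and (8) give $w=o(k)$.

The right side of (5) is therefore at most $r_nk$, for some positive $r_n\to0$ that does not depend on $q_0$. Take $\gamma=\sqrt{r_n}$. ∎

### S.3 Proof of Proposition 3

*The type of the prior.* By scaling, take $\sigma=1$. Put $b=(k+1/h)^{-1/2}$, and let $\omega^2$ be the variance of $Y$ given the parameters. The vectors $\beta$ and $\widetilde\beta$ have disjoint supports, so
$$\omega^2=1+(\beta+\widetilde\beta)^T\Sigma(\beta+\widetilde\beta),\qquad \mathbb E\omega^2\le1+\kappa hk\le\kappa h/b^2.$$
Also $\alpha^T\Sigma\alpha\le\omega^2-1$. By (2) and Jensen's inequality,
$$\mathbb E\|\theta\|^2\le\kappa\,\mathbb E(1-\omega^{-2})\le\frac{\kappa^2hk}{1+hk}=\kappa^2kb^2.$$
Together with $\|\zeta\|^2=K$, this proves (7).

For (8), put $\omega_0=\sqrt{\kappa h/a}\,/b$. The Markov and Cauchy–Schwarz inequalities give $\mathbb E[K1\{\omega>\omega_0\}]\le k\sqrt a$.

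If $\omega\le\omega_0$ and $|\theta_j|\le ab$, then $|\alpha_j|\le\sqrt{\pi/2}\,ab\omega_0$. Given $\zeta_j=1$ and all parameters except $\beta_j$, the coefficient $\alpha_j$ has density at most $(2\pi h)^{-1/2}$. The last event thus has conditional probability at most $\sqrt{\kappa a}$. The expectation in (8) is at most $(1+\sqrt\kappa)k\sqrt a$, as required.

*Estimating the precision matrix.* For fixed $h$ we have $b\asymp k^{-1/2}$, and $k=o(n\log n)$ implies $k/\log(1+k)=o(n)$. It remains to find $\widehat\Omega$ with $\|\widehat\Omega-\Omega\|=o(1)$ outside an event of probability $\delta=1/(np)$. Let $\widehat\Sigma$ be the second-moment matrix of the first $\lfloor n/2\rfloor$ covariate vectors.

We use the following bound (Davidson and Szarek, 2001). For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$. When $p=o(n)$, it shows that $\widehat\Omega=\widehat\Sigma^{-1}$ suffices.

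In the sparse case, each entry of $\widehat\Sigma$ and $\widehat\Sigma\Omega$ averages products of two Gaussians with variances at most $\kappa$. Bernstein's inequality and a union bound give, with probability at least $1-1/(np)$,
$$\|\widehat\Sigma-\Sigma\|_{\max}\vee\|\widehat\Sigma\Omega-I\|_{\max}\le\tau:=C_\kappa\sqrt{\log(np)/n}.$$
Choose any $\widehat\Omega$ in the class with $\|\widehat\Sigma\widehat\Omega-I\|_{\max}\le\tau$, or $I$ if there is none. On the event above, a column $x$ of $\widehat\Omega-\Omega$ has at most $2d+1$ nonzero entries and satisfies $\|\widehat\Sigma x\|_\infty\le2\tau$. Hence
$$\frac{\|x\|_1^2}{\kappa(2d+1)}\le x^T\Sigma x\le2\tau\|x\|_1+\tau\|x\|_1^2.$$
Once $\kappa(2d+1)\tau\le1/2$, this gives $\|x\|_1\le4\kappa(2d+1)\tau=o(1)$. The operator norm of a symmetric matrix is at most its largest absolute column sum, which completes the proof. ∎

### S.4 Proof of Proposition 4

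Fix $N$, write $T=T_N$, and let $S$ be the set in Step 1. Let $z$ and $z'$ be the posterior means of $\zeta$ given all $N$ observations and given those used for $S$. Put $\Delta=\|z-z'\|$.

The sequence $e_N=\mathbb E\|z\|^2$ is nondecreasing and bounded by $\mathbb E\|\zeta\|^2$. Also $\mathbb E\Delta^2\le e_N-e_{N-Lm}$. Telescoping gives
$$\mathrm{av}\,\mathbb E\Delta^2\le(Lm/n)\,\mathbb E\|\zeta\|^2=o(k).$$

Let $x=(\sum_{j\in T}(1-z_j-q_1))_+$. In (a), $x=0$. In (b), $\mathrm{av}\,\mathbb Ex=o(k)$ by Jensen's inequality. Put $\eta=q_0-q_1$, which is eventually bounded away from zero.

If $|T|>|S|$, then $T$ violates the constraint defining $S$, so $\eta|T|\le x+\sqrt{|T|}\,\Delta$. Consequently,
$$|T|\,1\{|T|>|S|\}\le2x/\eta+\Delta^2/\eta^2.\tag{10}$$
The bound $\mathbb E|S\setminus S_N^*|=o(k)$ of Section S.2 is uniform in $N$, so (a) follows.

In (b), $z'$ is nonnegative and $S$ collects its largest entries. Thus
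$$\sum_{j\in T}z_j\le\sum_{j\in S}z'_j+\sqrt{|S|}\,\Delta+|T|\,1\{|T|>|S|\}.$$
The two sums have means $\mathbb E\,\mathrm{TP}(T)$ and $\mathbb E\,\mathrm{TP}(S)$. Cauchy–Schwarz, (10) and the bound on $\mathbb E|S\setminus S_N^*|$ finish the proof. ∎

### S.5 Proof of Proposition 5

**Case (i).** Put $r=b\sqrt{5n}$, $t_0=2\sqrt{\log k}$ and $a=rt_0\to0$. Let $\phi$ be the standard normal density. Let $\psi$ be a real Schwartz function whose Fourier transform $\widehat\psi$ equals one on $[-1,1]$. Define $\psi_a(x)=a\psi(ax)$ and $f=\psi_a-\phi*\psi_a$. Then
$$\int f=0,\qquad \eta:=\tfrac12\|f\|_1=O(a),\qquad \int x^2|f|=O(a^{-2}).$$
The middle bound follows from $\|\psi_a-\psi_a(\cdot-y)\|_1\le a|y|\,\|\psi'\|_1$. Consider the probability measures
$$\nu_1=\frac{\phi+f_+}{1+\eta},\qquad \nu_0=\frac{\delta_0+f_-}{1+\eta},$$
where $\delta_0$ is the point mass at zero. Under prior $\iota\in\{0,1\}$, let $Y=X^T\alpha+N(0,1)$, with the $\alpha_j/b$ independent draws from $\nu_\iota$.

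Take $\Pi$ to be prior 1. All variables are non-null under it, and $\mathbb E\|\alpha\|^2=O(kb^2/a^2)=o(1)$. Since $\nu_1\to\phi$ in total variation, (2) shows that $\Pi$ is of type $(k,b)$.

With probability tending to one, the design matrix satisfies $\|\mathbf X\|^2\le5n$. On that event, the response vector can be generated from $Z\sim N(\sqrt{5n}\,\alpha,I_k)$ as
$$\mathbf XZ/\sqrt{5n}+N\big(0,I-\mathbf X\mathbf X^T/(5n)\big).$$
It therefore suffices to compare the two laws of $Z$. For one coordinate, their characteristic functions differ by
$$F(t)=(1+\eta)^{-1}(e^{-r^2t^2/2}-1)\big(1-\widehat\psi(t/t_0)\big)e^{-t^2/2}.$$
This vanishes on $[-t_0,t_0]$, and $|F|+|F'|\le C(1+|t|)e^{-t^2/2}$. By Cauchy–Schwarz with weight $1+x^2$ and Plancherel's identity, the two densities have $L^1$ distance at most
$$\Big(\int|F|^2+|F'|^2\Big)^{1/2}=O(t_0k^{-2}).$$
Summing over the $k$ independent coordinates, the two laws of the data are $o(1)$ apart in total variation.

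Under prior 0, the expected number of non-nulls is at most $\eta k$. Thus $q\ge\mathbb E_0V(T)/k\ge\mathbb E_0|T|/k-\eta$. It follows that $\mathbb E_\Pi|T|\le(q+o(1))k$.

**Cases (ii) and (iii): construction.** Let $A=\{1,\dots,k\}$. Among the other coordinates, form $n$ disjoint groups of size $G=n^3-1$. Independently choose a uniform coordinate $h_l$ in each group $l$, and put $H=\{h_1,\dots,h_n\}$. Define a $k\times n$ matrix $B=[v_1,\dots,v_n]$ as follows.

- In (ii), every $v_l$ equals $b\mathbf 1/\sqrt n$. Then $\|B\|=b\sqrt k\le e$.
- In (iii), put $d_0=\lfloor\sqrt n/2\rfloor$. Each $v_l$ is $1/(4d_0)$ times the indicator of an independent uniform $d_0$-subset of $A$. Call $B$ regular if each row has between $d_0/2$ and $2d_0$ nonzero entries. Replace an irregular $B$ by a fixed regular one. Row sums are then at most $1/2$ and column sums equal $1/4$, so $\|B\|\le1/2$.

In (iii), let $\mathcal R_l$ be the event that, before any replacement, every row has between $d_0/2$ and $2d_0-1$ nonzero entries outside column $l$. This event is independent of the draw of column $l$ and implies regularity. Chernoff's bound gives $\sum_l\mathbb P(\mathcal R_l^c)\to0$. In (ii), let $\mathcal R_l$ be the sure event.

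Give $(X_A,X_H)$ the precision matrix
$$\begin{pmatrix}I&-B\\-B^T&I\end{pmatrix},$$
and let the other coordinates be independent standard normal. This law belongs to the stated class. Equivalently, $X_A\sim N(0,(I-BB^T)^{-1})$ and $X_{h_l}=v_l^TX_A+E_l$, with independent standard normal $E_l$.

Let $Z,E'_1,\dots,E'_n$ be further independent standard normals. For $t=0,\dots,n$, define model $t$ by
$$Y=n^{-1/2}\sum_{l=1}^n\big(v_l^TX_A+E_l^{(t)}\big)+Z,$$
where $E_l^{(t)}=E_l$ for $l\le t$ and $E_l^{(t)}=E'_l$ otherwise.

Take $\Pi$ to be model 0. Its non-null set is $A$, its coefficients $B\mathbf 1/\sqrt n$ lie in $[b/8,b]$, and $2\le\mathrm{Var}(Y)\le3$. It is therefore of type $(k,b)$. In model $n$, the non-null set is $H$. We show that these two models are indistinguishable and that $H$ cannot be located.

**A second-moment bound.** Fix $l$ and $t\in\{l-1,l\}$. Condition on the draws $(v_{l'},h_{l'})_{l'\ne l}$, and assume $\mathcal R_l$. Put
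$$\Sigma_0=\Big(I-\sum_{l'\ne l}v_{l'}v_{l'}^T\Big)^{-1},\qquad x=X_{h_l},\qquad y=n^{-1/2}\big(v_l^TX_A+E_l^{(t)}\big)+Z.$$
Let $Q$ be the law under which $X_A\sim N(0,\Sigma_0)$, $x\sim N(0,1)$ and $y$ are independent. Under $Q$, let $y$ be centered normal, with variance $1$ if $t=l$ and $1+1/n$ if $t=l-1$.

Let $\ell_v$ be the density of $(X_A,x,y)$ with respect to $Q$ when $v_l=v$. For two values $v,v'$, write
$$u=v^TX_A,\quad u'=v'^TX_A,\quad a=v^T\Sigma_0v,\quad a'=v'^T\Sigma_0v',\quad z=v^T\Sigma_0v'.$$
The $(X_A,x)$ factor of $\ell_v$ is $\sqrt{1-a}\,e^{xu}$. Integrating the product of the two $y$ factors gives $e^{x^2/n}$ if $t=l$. It gives $e^{uu'/(n+1)}\le e^{(u+u')^2/(4n)}$ if $t=l-1$.

We verify below that $a,a',z$ are nonnegative and uniformly $o(1)$. Under $Q$, $u+u'$ is normal with variance $a+a'+2z$. In both cases, Gaussian integration then gives, for large $n$,
$$
\mathbb E_Q\ell_v\ell_{v'}\le\Big\{\frac{(1-a)(1-a')}{1-a-a'-2z-2/n}\Big\}^{1/2}\le\exp(aa'+2z+2/n).\tag{11}
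$$

In (ii), $a=a'=z\le1/(3n)$.

In (iii), the Neumann series shows that $\Sigma_0$ has nonnegative entries and row sums at most 2. Hence
$$\|\Sigma_0v\|_\infty\le\frac1{2d_0},\qquad\|\Sigma_0v\|_1\le\frac12,\qquad 0\le a,a',z\le\frac1{8d_0}.$$
In particular, $naa'=O(1)$. Given $v$, the quantity $2nz$ is the sum of $c_j=n(\Sigma_0v)_j/(2d_0)$ over a uniform $d_0$-subset. These numbers satisfy $0\le c_j=O(1)$ and $\sum_jc_j\le n/(4d_0)$. Maclaurin's inequality gives
$$\mathbb E_{v'}e^{2nz}\le\Big(\frac1n\sum_je^{c_j}\Big)^{d_0}\le\exp\Big(\frac{Cd_0}n\sum_jc_j\Big)=O(1).$$

Let $\mathbf o$ collect the $n$ rows of $(X_A,y)$, and let $\mathbf x$ collect those of $x$. Let $\mathcal L(\mathbf o,\mathbf x)$ be their density with respect to $Q^{\otimes n}$, averaged over $v_l$. In both cases, (11) gives
$$\mathbb E_Q\mathcal L^2=\mathbb E_{v,v'}(\mathbb E_Q\ell_v\ell_{v'})^n\le C.\tag{12}$$

**Conclusion.** Let $\mathbf x_1,\dots,\mathbf x_G$ be the columns in group $l$, and extend $Q$ by making them independent standard normal. After averaging over $h_l$, the density of $(\mathbf o,\mathbf x_1,\dots,\mathbf x_G)$ is $G^{-1}\sum_i\mathcal L(\mathbf o,\mathbf x_i)$.

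Given $\mathbf o$, the summands are independent under $Q$, and their mean is the marginal density of $\mathbf o$. By (12), the joint law is within $\frac12\sqrt{C/G}$ in total variation of the law in which group $l$ is replaced by independent noise.

The law of $\mathbf o$ is the same in models $l-1$ and $l$. In both models, the data are the same function of $\mathbf o$, the columns of group $l$, and further independent noise with a common law. Summing over $l$, models 0 and $n$ are at total variation distance at most
$$n\sqrt{C/G}+\sum_l\mathbb P(\mathcal R_l^c)=o(1).$$

The density for $t=l$ also describes group $l$ in model $n$. The weights $1\{j\in T\}/(|T|\vee1)$ sum to at most one, so on $\mathcal R_l$,
$$\mathbb E_n\frac{1\{h_l\in T\}}{|T|\vee1}\le\frac1G\,\mathbb E_Q\max_i\mathcal L(\mathbf o,\mathbf x_i)\le\sqrt{C/G}.$$
Summing over $l$ shows that the FDR in model $n$ is $\mathbb P_n(T\ne\emptyset)-o(1)$. It is at most $q$, so $\mathbb P_0(T\ne\emptyset)\le q+o(1)$. Since $\mathrm{TP}(T)\le k\,1\{T\ne\emptyset\}$ under $\Pi$, the result follows. ∎

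## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli* 27.

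Castillo, I. and Roquain, E. (2020). On spike and slab empirical Bayes multiple testing. *Ann. Statist.* 48.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Fan, Y., Demirkaya, E., Li, G. and Lv, J. (2020). RANK: large-scale inference with graphical nonlinear knockoffs. *J. Amer. Statist. Assoc.* 115.

Fan, Y., Gao, L. and Lv, J. (2025a). ARK: robust knockoffs inference with coupling. *Ann. Statist.* 53.

Fan, Y., Gao, L., Lv, J. and Xu, X. (2025b). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.

Focardi-Olmi, L., Gottard, A., Guindani, M. and Vannucci, M. (2024). Bayesian controlled FDR variable selection via parameter-expanded latent knockoffs. arXiv:2411.03304.

Gu, J. and Yin, G. (2021). Bayesian knockoff filter. arXiv preprint.

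Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70.

*Joint frequentist and posterior validity in multiple testing via a betting framework* (2026). arXiv:2612.34870.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Newton, M. A., Noueiry, A., Sarkar, D. and Ahlquist, P. (2004). Detecting differential gene expression with a semiparametric hierarchical mixture method. *Biostatistics* 5.

Papazoglou, T. and Yin, G. (2026). Bayesian mirror for false discovery rate control. arXiv:2611.38639.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.

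Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37.
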